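\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PS}{\mathrm{PS}}

\title{Overtaking in Heavy-Tailed Fork and Join Networks:\\
Scalability Thresholds over All Non-Anticipating Disciplines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few long services can nearly halt a large fork-and-join queueing network with blocking (FJQN/B). For i.i.d.\ regularly varying service times with index $\alpha>1$, Zeng, Tan and Xia showed that a growing sequence of first-come-first-served networks can keep its throughput away from zero only if its scaling dimension is at most $\alpha-1$. They asked what happens under other disciplines. We study all non-anticipating disciplines with free preemption, on networks of bounded degree and bounded minimum level.

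Suppose first that a join may combine any available inputs, or that there are no joins. With buffers of size $b$, processor sharing is scalable if the scaling dimension is below $b(\alpha-1)$, and no discipline is scalable if it is above. Hence some constant buffer size suffices if and only if the scaling dimension is finite. In that case constant buffers also achieve any fixed fraction, less than one, of the capacity of an isolated server.

Suppose next that a join must combine parts of the same job. We show that a scheduling problem for one job determines the required buffer size, up to a factor logarithmic in the network size. Logarithmic buffers suffice when the scaling dimension is below $\alpha$, while $d$-dimensional lattices with $d>\alpha$ need polynomial buffers. The boundary cases, and the removal of the logarithm, remain open.
\end{abstract}

\section{Introduction}

Stream processors, multicast overlays and assembly lines pass work through many servers joined by finite buffers. The standard model of such a system is the fork-and-join queueing network with blocking (FJQN/B). A server needs one input from each upstream buffer and one free slot in each downstream buffer. A slow server therefore delays its neighbours, and the delay spreads.

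A sequence $\cN=\{N_i\}$ of such networks, of unbounded size, is \emph{throughput scalable} if the limit inferior of its throughputs is positive. For light-tailed service times and first-come-first-served (FCFS) servers, scalability is characterized in \cite{ZCTX} by the condition
\begin{equation}\label{eq:cond}
\sup_i \deg(N_i)<\infty\quad\text{and}\quad \sup_i L^*(N_i)<\infty,
\end{equation}
where $\deg$ is the maximum degree and $L^*$ is the minimum level (Section~\ref{sec:topo}). Zeng, Tan and Xia \cite{ZTX} found a further obstruction for regularly varying service times with index $\alpha$. The \emph{scaling dimension} $\dim_S(\cN)$, which is the volume growth exponent of the networks, must be at most $\alpha-1$. No constant buffer size removes this obstruction. For $\alpha<2$, even a tandem line fails.

Their paper closes by asking about processor sharing and priority rules. The question decides whether the obstruction comes from the network or only from the order of service. We answer it by optimizing over all \emph{non-anticipating} disciplines, those that do not know the length of a service before starting it.

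Once jobs can overtake each other, there are two kinds of join. An \emph{exchangeable} join combines any available inputs, as in the assembly of identical parts. A \emph{matched} join combines parts of the same job. The two models coincide under FCFS, and also in networks without joins, such as tandem lines and multicast trees.

Throughout, service times are positive and i.i.d., with mean one and a regularly varying tail of index $\alpha>1$. An isolated server thus has throughput one. Every buffer has $b$ slots, and a server may have up to $k\le b$ services in progress. Taking $k=b$ imposes no restriction beyond the buffers. An interrupted service keeps its slots, so preemption creates no extra storage. We write $\PS_k$ for processor sharing with limit $k$. In particular, $\PS_1$ is FCFS.

\begin{theorem}\label{thm:exch}
Let $\cN$ satisfy \eqref{eq:cond}, and let joins be exchangeable.
\begin{enumerate}
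\item[(a)] Fix $1\le k\le b$. The sequence is throughput scalable under $\PS_k$ if
\[
\dim_S(\cN)<k(\alpha-1).
\]
If $\dim_S(\cN)>k(\alpha-1)$, it is not scalable under any non-anticipating disciplines.
\item[(b)] Some constant buffer size and non-anticipating disciplines make $\cN$ scalable if and only if $\dim_S(\cN)<\infty$. In that case, for every $\eps>0$, there are a constant $b$ and a local, blind discipline under which every $N_i$ has throughput at least $1-\eps$.
\end{enumerate}
\end{theorem}

Here \emph{local} means that a server sees only its own services and buffers. \emph{Blind} means that the length of a service is learned only when the service ends.

For matched joins we introduce the \emph{stochastic level} $H(N)$. Send a single job through the empty network, scheduled so that the largest mean time for which it holds a buffer is as small as possible. That optimal value is $H(N)$. We also use the \emph{ancestor dimension} $\dim_A(\cN)\le\dim_S(\cN)$, the growth exponent of upstream neighbourhoods. Both are defined in Section~\ref{sec:scaling}.

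\begin{theorem}\label{thm:match}
Let joins be matched, and let $k=b$.
\begin{enumerate}
\item[(a)] In any network $N=(V,E)$, every non-anticipating discipline has throughput at most $2b/H(N)$. For every $\eps>0$, some such discipline has throughput at least $1-\eps$ whenever $b\ge C\,H(N)\log|V|$. The constant $C$ depends only on $\eps$ and the service time distribution.
\item[(b)] Let $\cN$ satisfy \eqref{eq:cond}. If $\dim_S(\cN)<\alpha$, then $H(N_i)$ is bounded, and a blind discipline has throughput at least $1-\eps$ with buffers of size $O(\log|V_i|)$. If $\dim_A(\cN)>\alpha$, then $H(N_i)$ is unbounded, and no non-anticipating disciplines are scalable with constant buffers.
\end{enumerate}
\end{theorem}

Table~\ref{tab} lists the resulting thresholds for several networks.

\begin{table}[ht]
\centering
\caption{Critical values of $\alpha$. Scalability holds above the value and fails below it. The last two columns refer to the best non-anticipating discipline.}\label{tab}
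\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Network & FCFS, & Exchangeable joins, & Matched joins,\\
 & constant $b$ & constant $b$ & $b=O(\log|V|)$\\
\hline
Tandem & $2$ & $1+1/b$ & $1$\\
$d$-dimensional lattice & $1+d$ & $1+d/b$ & $d$\\
Sierpinski triangle & $1+\log_2 3$ & $1+(\log_2 3)/b$ & $\log_2 3$\\
Binary multicast tree & $\infty$ & $\infty$ & $1$\\
Binary aggregation tree & $\infty$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

\subsection{Contribution and Limitation}

\begin{itemize}
\item For exchangeable joins, we find the scalability threshold for every topology satisfying \eqref{eq:cond} and every buffer size. Each additional slot adds $\alpha-1$ to the admissible dimension. Processor sharing attains the threshold, so a central controller cannot improve it.
\item The bounds hold for individual networks. Under polynomial volume growth, Theorems~\ref{thm:nec} and~\ref{thm:suf} bound the optimal throughput above and below by the same formula, up to an arbitrarily small change in $\alpha$.
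\item For matched joins, we reduce buffer sizing to a problem about one job, within a logarithmic factor and for every topology. On a $d$-dimensional lattice with $d<\alpha<d+1$, overtaking lowers the required buffer size from polynomial to logarithmic.
\end{itemize}

The main technical step is a last-passage bound for a system with overtaking. Its paths can move forward in the job index, and its weights have long-range dependence, because one very long service can take part in many stalls.

We do not decide the cases of equality in the dimension conditions. For matched joins, our discipline is centralized, and we do not know whether the logarithm can be removed when $\dim_S(\cN)<\alpha$. When $\dim_A(\cN)\le\alpha\le\dim_S(\cN)$, Theorem~\ref{thm:match}(a) still applies, but we have no general formula for $H$.

\subsection{Related Work}

Scalability under FCFS was studied for tandem lines in \cite{MartinTandem}, for multicast trees in \cite{BCLR}, and for general networks in \cite{XLTL,ZCTX,ZTX}. The closest work is \cite{ZTX}, from which we take the network model and the scaling dimension. Its sufficient condition uses an integer-valued extended metric dimension, which is at least $\dim_S$. The case $k=1$ of Theorem~\ref{thm:exch}(a) shows that $\dim_S$ can replace it.

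The heavy-tailed FCFS results rest on greedy lattice animals \cite{CGGK,MartinAnimals}, and we borrow from that theory the method of splitting weights by size and counting coarse paths. Critical tails on lattices were recently treated in \cite{GGN,BSV}, and \cite{BSV} gives an exact integral criterion. These results concern i.i.d.\ lattice weights and do not address scheduling.

At a single station, it is known that several long jobs may be needed to block a multi-server or limited processor sharing queue, which produces multiples of $\alpha-1$ in delay exponents \cite{SV,FK,NWZ}. This is the origin of the exponent in Theorem~\ref{thm:exch}. See \cite{LHS} for recent work on scheduling such a station. The distinction between the two kinds of join appears in heavy-traffic studies of fixed networks \cite{AMZ,LP}. Our proof of Theorem~\ref{thm:match} adapts Little's law \cite{Little}, random delays from packet routing \cite{LMR}, and cuts at a random radius \cite{CKR}. We know of no earlier scalability threshold for FJQN/Bs with overtaking.

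\medskip
Section~\ref{sec:model} defines the model, and Section~\ref{sec:prelim} explains the exponents informally. Section~\ref{sec:scaling} introduces the geometric quantities, and Section~\ref{sec:examples} evaluates them on examples. Section~\ref{sec:proof} derives the main theorems from estimates proved in the appendices. Section~\ref{sec:conclusion} concludes.

\section{Model and Preliminaries}\label{sec:model}

\subsection{FJQN/B Model with Overtaking}

A network $N=(V,E)$ is a finite, connected, directed acyclic graph with at least one arc. Each node is a server of unit capacity. One service at one node is a \emph{task}. A task is \emph{open} from its start to its completion, and its \emph{size} is the work that it requires. Sizes are i.i.d.\ copies of a variable $S>0$ with $\E S=1$, whose tail $\bar F(x)=\PP(S>x)$ is regularly varying with index $\alpha>1$. We use only two standard consequences:
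\[
\E S^\beta<\infty\quad(0<\beta<\alpha),\qquad x^{a}\bar F(x)\to\infty\quad(a>\alpha).
\]

The system starts empty, and sources have an unlimited supply. Let $A_v(t)$ and $D_v(t)$ count the starts and completions at $v$ in $[0,t]$. At all times,
\begin{equation}\label{eq:model}
A_v\le D_u\ \text{ and }\ A_u\le D_v+b\quad\text{for }(u,v)\in E,
\qquad A_v\le D_v+k\quad\text{for }v\in V.
\end{equation}
Thus a slot on $(u,v)$ is taken when a task starts at $u$. It is freed when the task that consumes the output completes at $v$. The first two constraints imply the third when $k=b$. They also imply
\begin{equation}\label{eq:lip}
0\le A_u-A_v\le b\quad\text{and}\quad 0\le D_u-D_v\le b\qquad\text{for }(u,v)\in E.
\end{equation}

With exchangeable joins there are no other constraints. With matched joins, each job has one task at each node, and its task at $v$ may start only after its tasks at all in-neighbours of $v$ are complete. The job \emph{holds} the arc $(u,v)$ from its start at $u$ to its completion at $v$.

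A \emph{discipline} decides when tasks start and how each server divides its capacity among its open tasks. Preemption loses no work. All disciplines are non-anticipating: a decision may depend on the past of the whole network, on independent randomization, and on the sizes of tasks already started. Simultaneous starts are made one after another.

In either model we may therefore generate the system from an i.i.d.\ array $(S_{v,j})$, giving size $S_{v,j}$ to the $j$th task started at $v$. At any fixed time, the unused entries are i.i.d.\ and independent of the past. Under $\PS_k$, each server starts a task as soon as \eqref{eq:model} allows, and serves its open tasks at equal rates. For $k=1$ this is the model of \cite{ZTX}.

\subsection{Precedence Graph}\label{sec:prec}

Identify the $j$th task started at $v$ with the point $(v,j)$ of $Z=V\times\{1,2,\dots\}$. Let $\dis$ be the undirected graph distance in $N$. Give $Z$ the metric $\max\{\dis(v,v'),|j-j'|\}$, with closed balls $B(z,r)$.

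Suppose that each task $z=(v,j)$ carries a number $X_z>0$, which will be a fixed multiple of its size. Its \emph{segment} is
\[
I_z=\{v\}\times\{j,\dots,j+\lceil X_z\rceil\}.
\]
Let $\cP\subseteq Z$ be a set of tasks, called \emph{parked}. The analysis will let a parked task stay open along its segment, and will wait for every other task to finish. The discipline itself does not know $\cP$.

\begin{definition}
For $\rho\ge k$, the set $\cP$ is \emph{$\rho$-sparse} if every ball of radius $\rho$ meets the segments of at most $k-1$ parked tasks.
\end{definition}

For such a set, let $q(v,j)\le k-1$ be the number of parked tasks whose segments meet $\{v\}\times[j,j+k]$. The \emph{precedence graph} has vertex set $Z$ and the following arcs out of $(v,j)$:
\begin{align*}
\text{Type I:}&\quad\text{to }(u,\ j+q(u,j)), && (u,v)\in E;\\
\text{Type II:}&\quad\text{to }(v,\ j-1), && j>1;\\
\text{Type III:}&\quad\text{to }(w,\ j-b+q(w,j-b)), && (v,w)\in E,\ j>b.
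\end{align*}
For $\cP=\emptyset$ this is the usual precedence graph of an FCFS network.

\subsection{Topological Concepts}\label{sec:topo}

The \emph{minimum level} $L^*(N)$ is the least integer $L$ for which there is a labelling $\ell:V\to\{0,1,\dots\}$ with
\begin{equation}\label{eq:label}
1\le\ell(v)-\ell(u)\le L\qquad\text{for all }(u,v)\in E.
\end{equation}
For real $r\ge1$, let $g_N(r)$ be the largest number of nodes within distance $r$ of one node. Let $g^-_N(r)$ be the maximum, over $v$, of the number of nodes $u\ne v$ that have a directed path of length at most $r$ to $v$. We omit the subscript when $N$ is clear.

\subsection{Throughput Scalability}

Let $T_{m,v}$ be the time of the $m$th completion at $v$. The throughput of a discipline is
\[
\theta(N)=\liminf_{m\to\infty}\frac{m}{\E T_{m,v}}.
\]
By \eqref{eq:lip}, it does not depend on $v$. A sequence $\cN=\{N_i\}$, with $N_i=(V_i,E_i)$ and $\sup_i|V_i|=\infty$, is \emph{throughput scalable} if $\liminf_i\theta(N_i)>0$. The discipline may depend on $i$.

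\begin{lemma}\label{lem:rate}
If $\limsup_{t\to\infty}\E D_v(t)/t\le\eta$, then $\theta(N)\le2\eta$.
\end{lemma}

\begin{proof}
For $\eta'>\eta$, there is $C$ with $\E D_v(t)\le\eta't+C$ for all $t$. By Markov's inequality, $\PP(T_{m,v}>t)\ge1-(\eta't+C)/m$. Integrating gives $\E T_{m,v}\ge(m-C)^2/(2\eta'm)$ for $m>C$.
\end{proof}

\section{Preliminary Analysis}\label{sec:prelim}

This section is heuristic, and the proofs do not rely on it.

\medskip\noindent\textbf{Tandem Network.}
If the throughput is of order one, a task of size about $x$ stays open while about $x$ others pass it. A given node then holds such a task with probability about $x^{1-\alpha}$. The node stalls only when it holds $k$ long tasks together. Stalls of length about $x$ thus begin at rate
\[
x^{-\alpha}\,(x^{1-\alpha})^{k-1}=x^{-(k(\alpha-1)+1)}.
\]
Treating stalls as the service times of an FCFS network suggests the condition $\dim_S<k(\alpha-1)$.

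Two difficulties stand in the way of a proof. First, long tasks at different nodes all remove slots, and they might jointly block a cycle of the network. Appendix~\ref{app:prec} shows that sparseness within a constant radius prevents this. Second, stalls are far from independent. A node that holds one enormous task stalls unusually often for a long time, and a maximal path can seek out such nodes. Appendix~\ref{app:park} controls this effect.

\medskip\noindent\textbf{Lattice Network.}
With matched joins, a task of size $x$ also delays the other parts of its job. In $d$ dimensions the job falls behind on a region of diameter about $x$. However, it needs to wait only on the \emph{boundary} of that region, which has about $x^{d-1}$ arcs. Tasks of this size add about $x^{-\alpha}\cdot x\cdot x^{d-1}=x^{d-\alpha}$ to the mean holding time of an arc. The sum over dyadic $x$ converges when $d<\alpha$. Under FCFS the whole region waits, which costs one more power of $x$.

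\section{Characterization of Scaling}\label{sec:scaling}

\subsection{Scaling Dimension}

\begin{definition}[\cite{ZTX}]
Take connected subnetworks $\bar N_n$ of $N_{i_n}$, with $i_1<i_2<\cdots$, whose diameters $\Delta_n$ tend to infinity. Let $\bar V_n$ be their node sets. The \emph{scaling dimension} $\dim_S(\cN)$ is the supremum of $\limsup_n\log|\bar V_n|/\log\Delta_n$ over all such choices.
\end{definition}

\begin{lemma}\label{lem:dim}
Assume \eqref{eq:cond}, and let $\bar g(r)=\sup_i g_{N_i}(r)$. Then
\[
\dim_S(\cN)=\limsup_{r\to\infty}\frac{\log\bar g(r)}{\log r}.
\]
In particular, $\sup_{r\ge1}\bar g(r)/r^p$ is finite for $p>\dim_S(\cN)$ and infinite for $p<\dim_S(\cN)$.
\end{lemma}

\begin{proof}
A subnetwork of diameter $\Delta$ has at most $\bar g(\Delta)$ nodes, which gives one inequality. For the other, take $r_n\to\infty$ attaining the limit superior, and balls of radius $r_n$ with $\bar g(r_n)$ nodes. Their sizes tend to infinity. So do their diameters, since degrees are bounded, and so do the indices of their networks, since each network is finite. The diameters are at most $2r_n$. Pass to a subsequence with increasing indices.
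\end{proof}

For a single network and $a>1$, define
\begin{equation}\label{eq:psi}
\Psi_{k,a}(N)=\max_{r\ge1}\left(\frac{g_N(r)}{r^{k(a-1)}}\right)^{1/(ka)}.
\end{equation}
The maximum is attained at an integer, and $\Psi_{k,a}(N)\ge1$.

\subsection{Stochastic Level and Ancestor Dimension}

Consider one job with i.i.d.\ task sizes $(S_v)_{v\in V}$, each served at unit rate.

\begin{definition}
A \emph{one-job schedule} is a non-anticipating, possibly randomized, choice of start times $s(v)\ge0$ such that $s(v)\ge s(u)+S_u$ for all $(u,v)\in E$. The \emph{holding time} of $e=(u,v)$ is $h_e=s(v)+S_v-s(u)$. The \emph{stochastic level} is
\[
H(N)=\inf\ \max_{e\in E}\E h_e,
\]
where the infimum is over all one-job schedules.
\end{definition}

If all sizes were equal to one, the start times would form a real-valued labelling as in \eqref{eq:label}. This explains the name. Clearly $H(N)\ge2$. Running the tasks one at a time in topological order gives $H(N)\le|V|$.

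\begin{definition}
The \emph{ancestor dimension} is
\[
\dim_A(\cN)=\limsup_{r\to\infty}\frac{\log\sup_i g^-_{N_i}(r)}{\log r}.
\]
\end{definition}

\subsection{Relationship Between Level and Growth}

\begin{theorem}\label{thm:level}
Let $1<a<\alpha<a'$. Every network satisfies
\[
c\,\max_{r\ge1}\frac{g^-_N(r)^{1/a'}}{r}\ \le\ H(N)\ \le\ C\,L^*(N)\,\max_{r\ge1}\frac{g_N(r)^{1/a}}{r},
\]
where $c,C>0$ depend only on $a$, $a'$ and the law of $S$. A blind schedule achieves the upper bound.
\end{theorem}

The proof is in Appendix~\ref{app:level}.

\section{Examples}\label{sec:examples}

We take $k=b$, except when discussing FCFS. The decay rates below use Theorems~\ref{thm:nec} and~\ref{thm:suf} of the next section.

\medskip\noindent\textbf{Tandem Network.}
Here $\dim_S=1$, and there are no joins. Processor sharing is scalable for $\alpha>1+1/b$, and no discipline is scalable for $\alpha<1+1/b$. For example, two slots per buffer suffice for $3/2<\alpha<2$, where the variance is infinite. Starting each task as early as possible gives $H=2$.

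\medskip\noindent\textbf{Lattice Network.}
Let $N_i=\{1,\dots,i\}^d$ for $i\ge2$, with arcs in the increasing directions. Then $g(r)$ has order $\min\{r,i\}^d$ and $g^-(di)=i^d-1$, so both dimensions equal $d$. With exchangeable joins and $\alpha<1+d/b$, the optimal throughput is
\[
i^{-(1+d/b-\alpha)/\alpha+o(1)},
\]
and processor sharing attains this exponent.

With matched joins and $\alpha<d$, the least buffer size that gives throughput $1/2$ is $i^{d/\alpha-1+o(1)}$. For $\alpha>d$ it is $O(\log i)$. In contrast, FCFS needs $b\ge i^{(d+1)/\alpha-1-o(1)}$ for every $\alpha<d+1$.

\medskip\noindent\textbf{Fractal Network.}
Draw the Sierpinski graph of side $2^i$ with corners $(0,0)$, $(2^i,0)$ and $(0,2^i)$. Direct its edges so that $\ell(x,y)=x+2y$ increases. Then $L^*\le2$ and $\dim_S=\log_23$. By induction on $i$, every node has a directed path to $(0,2^i)$, and its length is at most $2^{i+1}$. Hence $g^-(2^{i+1})\ge3^i$ and $\dim_A=\log_23$. With matched joins, logarithmic buffers suffice for $\alpha>\log_23$, and polynomial buffers are needed for $\alpha<\log_23$.

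\medskip\noindent\textbf{Binary Tree Network.}
Here $\dim_S=\infty$, so constant buffers never suffice. If the arcs point away from the root, then $H=2$, and logarithmic buffers suffice for every $\alpha>1$. If they point towards the root and the depth is $i$, then $g^-(i)\ge2^i$. Matched joins then need polynomial buffers for every $\alpha$. So the direction of the arcs matters, although the scaling dimension ignores it.

\section{Proof of Theorems \ref{thm:exch} and \ref{thm:match}}\label{sec:proof}

The next two estimates are proved in Appendices~\ref{app:nec} and~\ref{app:suf}.

\begin{theorem}\label{thm:nec}
Let $a>\alpha$. For either kind of join, every discipline on every network satisfies
\[
\theta(N)\le\frac{C\,b}{\Psi_{k,a}(N)},
\]
where $C$ depends only on $a$, $k$ and the law of $S$.
\end{theorem}

\begin{theorem}\label{thm:suf}
Let joins be exchangeable. Let $\kappa$ and $L$ be positive integers such that $L^*(N)\le L$ and
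\begin{equation}\label{eq:poly}
g_N(r)\le(2r)^\kappa\qquad\text{for all }r\ge1.
\end{equation}
\begin{enumerate}
\item[(a)] For $1<a<\alpha$, the discipline $\PS_k$ has $\theta(N)\ge c/\Psi_{k,a}(N)$. Here $c>0$ depends only on $a,k,b,\kappa,L$ and the law of $S$.
\item[(b)] For $\eps>0$, there are $k\le b$ and a local, blind discipline with $\theta(N)\ge1-\eps$. They depend only on $\eps,\kappa,L$ and the law of $S$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
If $\dim_S(\cN)<\infty$, then \eqref{eq:cond} and Lemma~\ref{lem:dim} give one pair $\kappa,L$ that is valid for all $N_i$.

Suppose that $\dim_S(\cN)<k(\alpha-1)$. Choose $a\in(1,\alpha)$ with $\dim_S(\cN)<k(a-1)$. By Lemma~\ref{lem:dim}, $\Psi_{k,a}(N_i)$ is bounded, and Theorem~\ref{thm:suf}(a) gives scalability.

Suppose that $\dim_S(\cN)>k(\alpha-1)$. Choose $a>\alpha$ with $\dim_S(\cN)>k(a-1)$. Then $\Psi_{k,a}(N_i)$ is unbounded, and Theorem~\ref{thm:nec} gives $\liminf_i\theta(N_i)=0$.

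This proves (a), and also (b) when the dimension is infinite. The rest of (b) is Theorem~\ref{thm:suf}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Part (a) is proved in Appendix~\ref{app:match}. The construction there turns any one-job schedule with mean holding times at most $h$ into a discipline with buffers of size $O(h\log|V|)$. The discipline is blind if the schedule is.

If $\dim_S(\cN)<\alpha$, apply the upper bound of Theorem~\ref{thm:level} with $\max\{1,\dim_S(\cN)\}<a<\alpha$. By Lemma~\ref{lem:dim}, it gives blind schedules with $h$ bounded in $i$. If $\dim_A(\cN)>\alpha$, apply the lower bound with $\alpha<a'<\dim_A(\cN)$. Then $H(N_i)$ is unbounded, and (a) rules out constant buffers.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The bound $\alpha-1$ on the dimension of a scalable network comes from serving one task at a time. With exchangeable joins, the best non-anticipating discipline raises it to $b(\alpha-1)$. With matched joins and logarithmic buffers, every dimension below $\alpha$ is feasible, and lattices show that this range cannot be extended beyond $\alpha$.

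The main remaining question is whether matched joins admit constant buffers whenever $\dim_S<\alpha$. We do not know this even for the square lattice with $2<\alpha<3$. It would also be useful to have a geometric formula for $H$, and an integral test at $\dim_S=k(\alpha-1)$ in the spirit of \cite{BSV}.

\appendix

\section{Preliminaries on the Precedence Graph}\label{app:prec}

This appendix is deterministic. Fix a labelling as in \eqref{eq:label} and a $\rho$-sparse set $\cP$. Terms $O(1)$ may depend on $N$, $b$ and $L$, but not on $m$ or $\cP$.

\begin{lemma}\label{lem:length}
Consider a directed path in the precedence graph that starts at $(v,m)$, with repeated vertices allowed.
\begin{enumerate}
\item[(i)] If $\rho=(L+1)b^2$, the path has at most $(L+1)bm+O(1)$ arcs.
\item[(ii)] If $\rho=k$ and $b\ge2k(L+1)$, and the path has $n_0$ arcs of Type II and $n_1$ other arcs, then
\[
n_0+\frac{b}{2L+2}\,n_1\le m+O(1).
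\]
\end{enumerate}
In both cases the graph is acyclic, and all indices on the path are at most $m+O(1)$.
\end{lemma}

\begin{proof}
Let $\Phi(v,j)=j+b\,\ell(v)/(L+1)\ge0$. A Type II arc lowers $\Phi$ by one. Any other arc lowers it by at least $b/(L+1)-q$, where $q\le k-1$ is the count in the definition of that arc. This proves (ii).

For (i), take a block of $(L+1)b$ consecutive arcs. Each arc has length at most $b$ in $Z$, and the segments counted by its $q$ come within distance $b$ of its tail. So all segments counted in the block meet one ball of radius $\rho$, and there are at most $b-1$ of them. Each segment belongs to one node of $N$. Hence, for any set of Type I and III arcs of the block whose heads lie at distinct nodes, the counts $q$ sum to at most $b-1$.

Project the Type I and III arcs of the block to a walk in the undirected network. Erasing loops splits this walk into simple cycles, possibly of length two, and one simple path. Within each of these pieces, the heads are distinct.

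Suppose that a cycle has $i$ arcs, $f$ of them of Type III. The label returns to its initial value, so $i-f\le fL$, and in particular $f\ge1$. The arcs of the cycle lower $\Phi$ by a total of at least
\[
fb-(b-1)\ge f\ge i/(L+1).
\]
If the simple path has $i$ arcs, they lower $\Phi$ by at least $i/(L+1)-(b-1)$. Adding the Type II arcs, we find that the block lowers $\Phi$ by at least $b-(b-1)=1$. This proves (i).

In both cases $\Phi\le m+O(1)$ along the path, which bounds the indices. A directed cycle would give arbitrarily long paths.
\end{proof}

To treat two disciplines together, we allow a task to spend an initial period, possibly empty, in a \emph{foreground} stage. A discipline for exchangeable joins is \emph{greedy} if each node starts its next task as soon as \eqref{eq:model} allows and its previous task has left the foreground.

\begin{lemma}\label{lem:compare}
Assume either case of Lemma~\ref{lem:length}. Suppose that a greedy discipline and numbers $W_z\ge\tau>0$ satisfy the following, with time measured from the start of task $z$:
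\begin{itemize}
\item $z$ leaves the foreground within time $W_z$;
\item $z$ completes within time $W_z$ if $z\notin\cP$, and within time $W_z+\tau X_z$ if $z\in\cP$.
\end{itemize}
Let $\Gamma(z)$ be the largest sum of the weights $W$ over the vertices of a precedence path that starts at $z$. Then $T_{m,v}\le\Gamma(v,m+k)$.
\end{lemma}

\begin{proof}
We claim that each task $z$ starts by time $\Gamma(z)-W_z$. Note that $\Gamma(u,i+1)\ge\Gamma(u,i)+\tau$.

Suppose first that the claim holds for the first $i=j+q(u,j)$ tasks at a node $u$, and let $z=(u,i')$ be one of them. If $z$ is not parked, it completes by $\Gamma(z)\le\Gamma(u,i)$. If it is parked and $(u,i)\notin I_z$, then $i-i'>X_z$, so it completes by $\Gamma(z)+\tau X_z\le\Gamma(u,i)$. At most $q(u,j)$ of the $i$ tasks remain. Therefore
\begin{equation}\label{eq:complete}
T_{j,u}\le\Gamma(u,j+q(u,j)).
\end{equation}

Now prove the claim by induction on the length of the longest path from $z=(v,j)$. This task waits for four kinds of event, with non-positive indices omitted:
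\begin{itemize}
\item the completions $T_{j,u}$ for $(u,v)\in E$;
\item the completions $T_{j-b,w}$ for $(v,w)\in E$;
\item the completion $T_{j-k,v}$;
\item the exit of $(v,j-1)$ from the foreground.
\end{itemize}
By the induction hypothesis and \eqref{eq:complete}, the first two are bounded by $\Gamma$ at the heads of the Type I and III arcs out of $z$. Since $q\le k-1$, the last two are bounded by $\Gamma(v,j-1)$. The maximum of these bounds is $\Gamma(z)-W_z$. This proves the claim, and \eqref{eq:complete} gives the lemma.
\end{proof}

\section{Choice of the Parked Tasks}\label{app:park}

Assume \eqref{eq:poly}, and let $Z_n=V\times\{1,\dots,n\}$. An \emph{$n$-walk} is a sequence of $n$ points of $Z_n$ in which consecutive points are at distance at most one. Sums and counts over a walk include each distinct point once. The network is fixed as $n\to\infty$.

Put $\nu=2\kappa+2$ and $p=2\nu(\nu+2)+2$. A ball in $Z$ of radius $r\ge3$ has at most $(2r)^\kappa(2r+1)\le r^\nu$ points.

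\begin{lemma}\label{lem:marks}
Let $Q\ge3$ be an integer. Mark points of $Z_n$ at random. Suppose that, for every $i$, any $i$ points at pairwise distances greater than $Q$ are all marked with probability at most $Q^{-pi}$. Then the expected maximum number of marked points on an $n$-walk is at most $n/Q^2+O(\log n)$. The implicit constant depends only on $Q$, $\kappa$ and $|V|$.
\end{lemma}

\begin{proof}
Let $w=Q^{\nu+2}$, and cut a walk into $n'=\lceil n/w\rceil$ pieces of at most $w$ consecutive points. There are at most $|Z_n|w^{\nu n'}$ choices for the first points of the pieces. Given these, the walk lies in a set of at most $n'w^\nu$ points. For $i\ge n'$, the probability that some walk contains $i$ marked points at pairwise distances greater than $Q$ is therefore at most
\[
|Z_n|\,w^{\nu n'}\Big(\frac{e\,n'w^\nu}{i}\Big)^iQ^{-pi}
\le|Z_n|\,(e\,w^{2\nu}Q^{-p})^i\le|Z_n|\,2^{-i}.
\]
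So the largest such $i$ has mean at most $n'+O(\log n)$. Every marked point on a walk is within distance $Q$ of a maximal separated set of them. Multiplying by $Q^\nu$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:park}
Let $1<a<\beta$, $K\ge1$ and $\rho\ge k$. Let the $X_z$ be i.i.d.\ copies of $X>0$. Suppose that, for some $\Lambda\ge1$,
\begin{equation}\label{eq:hyp}
g(r)\le(\Lambda r^{a-1})^k\quad\text{and}\quad\PP(X\ge x)\le K\Lambda^{-1}x^{-\beta}\qquad\text{for all }r,x\ge1.
\end{equation}
Put $\delta=(\beta-a)/(a+1)$. There are constants $C$ and $x_0$, depending only on $\kappa,k,a,\beta,K,\rho$, and random $\rho$-sparse sets $\cP_n$, such that for all $x_1\ge x_0$,
\[
\limsup_{n\to\infty}\frac1n\,\E\max_{\omega}\sum_{z\in\omega\setminus\cP_n}X_z\one\{X_z\ge x_1\}\le Cx_1^{-\delta}.
\]
The maximum is over all $n$-walks $\omega$.
\end{lemma}

\begin{proof}
Let $\gamma=\min\{1,\delta/(2\kappa)\}$, and let $M$ be a large integer, chosen in Part c.

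\medskip\noindent\emph{Part a: constructing the parked set.}
Examine the tasks of $Z_n$ in decreasing order of $X_z$, breaking ties by a fixed order. Park $z$ unless one of the following holds:
\begin{enumerate}
\item[(R1)] some ball of radius $\rho$ meets $I_z$ and the segments of $k-1$ tasks already parked;
\item[(R2)] some ball of radius $X_z^\gamma$ meets $I_z$ and the segments of $M$ tasks already parked.
\end{enumerate}
For each rejected task, fix one rule that rejects it, and call the corresponding $k-1$ or $M$ parked tasks its \emph{witnesses}. Rule (R1) makes the resulting set $\cP_n$ $\rho$-sparse. Rule (R2) will limit the influence of very long tasks.

Fix a large $x$, and say that $z$ has \emph{class $x$} if $x\le X_z<2x$. Put
\[
R=x^{1+\delta},\qquad r_x=(2x)^\gamma,\qquad Y=(2R)^{1/\gamma}\ge2R.
\]
We take $x$ large enough that $\rho\le r_x$ and $2x+1+2r_x\le R$. Call $z$ a \emph{giant} if $X_z>Y$. Let $\mathcal F$ be the $\sigma$-field generated by the positions and values of the giants.

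Giants are examined first, so the set of parked giants is $\mathcal F$-measurable. Moreover,
\begin{equation}\label{eq:giants}
\text{a ball of radius $2R$ meets the segments of at most $M$ parked giants.}
\end{equation}
Indeed, the last of $M+1$ such giants would have been rejected by (R2).

\medskip\noindent\emph{Part b: counting rejected tasks in one ball.}
Fix $z_0=(v_0,j_0)\in Z_n$. Call a task $z$ \emph{relevant} if $x\le X_z\le Y$ and $I_z$ meets $V\times[j_0-2R,j_0+2R]$. Call a node \emph{crowded} if the nodes within distance $2\rho$ of it carry at least $k$ relevant tasks. Define three events.
\begin{enumerate}
\item[$\mathcal E_1$:] For some $u$ with $\dis(u,v_0)\le R$, the nodes within distance $2r_x$ of $u$ carry at least $M$ relevant tasks.
\item[$\mathcal E_2$:] At least $Mg(4\rho)$ nodes within distance $R$ of $v_0$ are crowded.
\item[$\mathcal E_3$:] At least $M$ tasks of class $x$ in $B(z_0,R)$ are \emph{exposed}. A task is exposed if its node is within distance $2r_x$ of the node of a parked giant whose segment meets $B(z_0,2R)$.
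\end{enumerate}

Suppose that none of these occurs, and let $z\in B(z_0,R)$ be a rejected task of class $x$. Its witnesses have values at least $x$. Their segments come within distance $2r_x$ of $I_z$, and so meet $B(z_0,2R)$.

If some witness is a giant, then $z$ is exposed. There are fewer than $M$ such tasks $z$. Otherwise $z$ and all its witnesses are relevant. Since $\mathcal E_1$ fails, $z$ was then rejected by (R1), so its node is crowded. There are fewer than $Mg(4\rho)$ crowded nodes within distance $R$ of $v_0$, and each carries fewer than $M$ relevant tasks. Hence $B(z_0,R)$ contains at most
\begin{equation}\label{eq:J}
J=M+M^2(8\rho)^\kappa
\end{equation}
rejected tasks of class $x$.

\medskip\noindent\emph{Part c: bounding the exceptional events.}
In this part, constants $C$ do not depend on $M$. Let $\mu=\E[(X+R)\one\{X\ge x\}]$. By \eqref{eq:hyp}, $\mu\le C\Lambda^{-1}Rx^{-\beta}$. Since $R^ax^{-\beta}=x^{-\delta}$, we obtain
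\begin{equation}\label{eq:mu}
\mu\le Cx^{-\delta},\qquad g(R)\mu^k\le Cx^{-\delta},\qquad g(2r_x)\mu\le Cx^{-\delta/2}.
\end{equation}
The last bound uses \eqref{eq:poly} and $\gamma\kappa\le\delta/2$.

Different tasks are relevant independently. Summing over the index shows that the expected number of relevant tasks at one node is at most $C\mu$. We use the fact that, if independent events have total probability $\lambda$, then at least $i$ of them occur with probability at most $\lambda^i$. This gives
\[
\PP(\mathcal E_1)\le(2R)^\kappa(Cx^{-\delta/2})^M.
\]

A given node is crowded with probability at most $C\mu^k$. On $\mathcal E_2$ we can choose $M$ crowded nodes at pairwise distances greater than $4\rho$, and such nodes are crowded independently. Thus
\[
\PP(\mathcal E_2)\le(Cg(R)\mu^k)^M\le(Cx^{-\delta})^M.
\]

Given $\mathcal F$, the exposed tasks of $B(z_0,R)$ form a fixed set. By \eqref{eq:giants}, it has at most $Mg(2r_x)(2R+1)$ elements. The tasks that are not giants are conditionally independent. For large $x$, each has class $x$ with conditional probability at most $2\PP(X\ge x)\le2\mu/R$. Thus
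\[
\PP(\mathcal E_3\mid\mathcal F)\le(CMx^{-\delta/2})^M.
\]

The event $\mathcal E_1\cup\mathcal E_2$ depends only on the variables in $B(z_0,3Y)$. Given $\mathcal F$, the event $\mathcal E_3$ depends only on those in $B(z_0,R)$. Put $Q=\lceil6Y\rceil$. This is bounded by a power of $x$ that does not depend on $M$. We can therefore choose $M$, and then $x_0$, so that all three probabilities are at most $Q^{-p}/2$ for $x\ge x_0$.

Mark $z_0$ if one of its three events occurs. Apply Lemma~\ref{lem:marks} to $\mathcal E_1\cup\mathcal E_2$, and apply it conditionally on $\mathcal F$ to $\mathcal E_3$. The expected maximum number of marked points on an $n$-walk is at most $2n/Q^2+o(n)$.

\medskip\noindent\emph{Part d: summing over classes.}
Cut a walk into $\lceil n/\lfloor R\rfloor\rceil$ pieces of at most $\lfloor R\rfloor$ consecutive points. A piece that contains an unmarked point $z_0$ lies in $B(z_0,R)$. By \eqref{eq:J}, it has at most $J$ rejected tasks of class $x$. All points of the other pieces are marked. Since $Q\ge R$, the expected maximum weight of rejected tasks of class $x$ on a walk is at most
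\[
2x\Big(\frac{Jn}{\lfloor R\rfloor}+\frac{2n}{Q^2}\Big)+o(n)\le Cx^{-\delta}n+o(n).
\]
Sum this over $x=x_1,2x_1,\dots,2^{i-1}x_1$. All tasks of $Z_n$ with larger values have total mean weight $n|V|\,\E[X\one\{X\ge2^ix_1\}]$. Divide by $n$, let $n\to\infty$, and then let $i\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}

Fix an integer $r\ge1$ and a node $v$ that has $g=g(r)\ge2$ nodes within distance $r$. Since $S>0$ and $x^a\bar F(x)\to\infty$, there is $c>0$ such that $\bar F(cy^{1/a})\ge1/y$ for all $y\ge2^{1/k}$. Put
\[
x=c\,(r\,g^{1/k})^{1/a},\qquad\text{so that}\qquad r\bar F(x)\ge g^{-1/k}.
\]

Fix a time $t$. At each of the $g$ nodes, divide the sizes unused at time $t$ into consecutive rounds of $kr$ entries. Divide each round into $k$ groups of $r$ entries. A group contains a size greater than $x$ with probability at least
\[
1-e^{-r\bar F(x)}\ge g^{-1/k}/2.
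\]
Say that round $i$ \emph{succeeds} if, at some node, all $k$ groups of that round contain such a size. Rounds succeed independently, each with probability at least $1-(1-2^{-k}/g)^g\ge2^{-k-1}$. So the first successful round $G$ has $\E G\le2^{k+1}$.

Let $u$ be a node at which round $G$ succeeds. A task of size greater than $x$ that starts after $t$ is still open at $t+x$. If $u$ started more than $Gkr$ tasks in $(t,t+x]$, it would therefore have $k+1$ open tasks, which is forbidden. By \eqref{eq:lip},
\[
\E[A_v(t+x)-A_v(t)]\le2^{k+1}kr+2br.
\]
Sum over consecutive intervals of length $x$, and apply Lemma~\ref{lem:rate}. This gives
\[
\theta(N)\le\frac{Cbr}{(r\,g(r)^{1/k})^{1/a}}=Cb\left(\frac{r^{k(a-1)}}{g(r)}\right)^{1/(ka)}.
\]
Minimizing over $r$ proves the theorem.\qed

\section{Proof of Theorem \ref{thm:suf}}\label{app:suf}

\noindent\emph{Part a: processor sharing.}
Let $\lambda=\Psi_{k,a}(N)$ and $X_z=S_z/\lambda$, and fix $\beta\in(a,\alpha)$. By \eqref{eq:psi} and Markov's inequality, \eqref{eq:hyp} holds with $\Lambda=\lambda^a$ and $K=\E S^\beta$. Take $\rho=(L+1)b^2$.

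Each precedence arc has length at most $b$ in $Z$. By Lemma~\ref{lem:length}(i), there is a deterministic $n=(L+1)b^2m+O(1)$ such that, for any $\rho$-sparse parked set, every precedence path from $(v,m+k)$ is contained in an $n$-walk. Use the set $\cP_n$ of Lemma~\ref{lem:park}.

The discipline $\PS_k$ is greedy, has no foreground stage, and completes task $z$ within time $kS_z=k\lambda X_z$. So Lemma~\ref{lem:compare} applies with
\[
\tau=k\lambda,\qquad W_z=k\lambda\,(1+X_z\one\{z\notin\cP_n\}).
\]
A precedence path visits no point twice. Lemma~\ref{lem:park} with $x_1=x_0$ therefore gives
\[
\limsup_{m\to\infty}\frac{\E T_{m,v}}{m}\le k\lambda\,(L+1)b^2\,(1+x_0+Cx_0^{-\delta}).
\]
The constants do not depend on $\lambda$, which proves (a).

\medskip\noindent\emph{Part b: throughput close to one.}
Let $0<\eps<1/2$. Fix $1<a<\beta<\alpha$, and choose $k$ with $k(a-1)\ge\kappa$. We will choose a cutoff $y$, and then $b\ge2k(L+1)$.

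Use the following greedy discipline. A new task is served in the foreground at rate $1-\eps$, until it completes or has received $y$ units of work. Every other open task is served at rate $\eps/k$. The total rate is at most one, and the discipline is local and blind.

Put $X_z=kS_z/\eps^2$ and $\rho=k$. Then \eqref{eq:hyp} holds with $\Lambda=2^\kappa$ and a constant $K$ that does not depend on $b$ or $y$. By Lemma~\ref{lem:length}(ii), a precedence path from $(v,m+k)$ has at most $m+O(1)$ vertices. It is also contained in an $n$-walk with $n=(2L+2)m+O(1)$. Use the set $\cP_n$. Lemma~\ref{lem:compare} applies with $\tau=\eps$ and
\begin{equation}\label{eq:weights}
W_z=\eps+\frac{\min\{S_z,y\}}{1-\eps}+\eps X_z\one\{z\notin\cP_n,\ S_z>y\}.
\end{equation}

The first term of \eqref{eq:weights} contributes at most $\eps m+O(1)$ to any path. By Lemma~\ref{lem:park}, we can choose $y$, independently of $b$, so that the expected maximum contribution of the third term is at most $\eps m+o(m)$.

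For the second term, consider the deterministic family of all paths from $(v,m+k)$ that occur for some $k$-sparse parked set. Each has at most $(2L+2)m/b+O(1)$ arcs of Types I and III. Each such arc has at most $2^\kappa k$ possible heads. Choosing the positions and heads of these arcs shows that the family has at most $\exp(\phi(b)m+o(m))$ members. Here $\phi$ depends only on $k,\kappa,L$, and $\phi(b)\to0$ as $b\to\infty$.

Along a fixed member, the variables $\min\{S_z,y\}$ are independent, lie in $[0,y]$, and have mean at most one. By Hoeffding's inequality and a union bound, the expected maximum of their sum over the family is at most $(1+y\sqrt{\phi(b)})m+o(m)$. Choose $b$ with $y\sqrt{\phi(b)}\le\eps$. Then
\[
\frac1{\theta(N)}\le2\eps+\frac{1+\eps}{1-\eps}.
\]
Since $\eps$ is arbitrary, (b) follows.\qed

\section{Proof of Theorem \ref{thm:match}(a)}\label{app:match}

Here sizes are attached to jobs. Number the jobs in the order in which they begin, and let $\Sigma_m$ be the total size of job $m$. Since $N$ is connected, a job that has begun and is unfinished holds at least one arc. There are therefore at most $b|E|$ such jobs at any time.

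\medskip\noindent\emph{Part a: the upper bound on throughput.}
Fix a discipline, a time $t$ and an integer $m_0$. Let $M$ be the smaller of $m_0$ and the number of jobs begun by time $t$. We may assume that $\E M>0$. The event $\{m\le M\}$ is decided before any size of job $m$ is revealed. It is thus a function of the randomization and the sizes of the other jobs.

On this event, construct a one-job schedule for job $m$ as follows. Keep its actual start times up to time $t$. Then finish its remaining work in topological order, within a further time $\Sigma_m$. Its holding time on $e$ is at most the time for which it actually holds $e$ during $[0,t]$, plus $\Sigma_m$ if it is unfinished at $t$.

Choose $m$ with probability $\PP(m\le M)/\E M$. Sample the randomization and the other jobs conditionally on $\{m\le M\}$, and treat them as internal randomization. This defines a valid one-job schedule. Each arc is held by at most $b$ jobs at a time. Hence, for every $y>0$,
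\begin{align*}
H(N)\,\E M&\le bt+\E\sum_{m\le M}\Sigma_m\one\{m\text{ is unfinished at }t\}\\
&\le bt+b|E|y+\E M\cdot\E[\Sigma_1\one\{\Sigma_1>y\}].
\end{align*}
Take $y$ large and solve for $\E M$. Let $m_0$, then $t$, then $y$ tend to infinity. At least $D_v(t)$ jobs have begun by time $t$, so $\limsup_t\E D_v(t)/t\le b/H(N)$. Lemma~\ref{lem:rate} gives $\theta(N)\le2b/H(N)$.

\medskip\noindent\emph{Part b: constructing the discipline.}
Let $n=|V|$ and $0<\eps<1/2$. Take a one-job schedule with $\E h_e\le h$ for every arc. For example, $h=2H(N)$ is possible. We may assume $2\le h\le n$, since otherwise we can use the blind sequential schedule. Shift the schedule so that its first task starts at time zero.

Let $\sigma$ be a large integer. In a \emph{virtual system} without capacity constraints, jobs arrive as a Poisson process of rate $1-\eps$. Each follows an independent copy of the schedule, slowed by the factor $\sigma$. Every open task is thus served at rate $1/\sigma$.

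The real system copies the virtual one until a start would create more than $\sigma$ open tasks at a node, or more than $\lceil2\sigma h\rceil$ holders of an arc. At that moment it stops the virtual clock and \emph{flushes} all unfinished jobs that have arrived. This means that it finishes them one job at a time, in topological order and at unit rate. It then deletes them from the virtual system and resumes.

This discipline is non-anticipating, and it is blind if the schedule is. It respects the server capacities. Only one job moves during a flush, so $b=\lceil2\sigma h\rceil+1$ slots suffice. Flushing job $m$ takes time at most $\Sigma_m$.

To bound the chance of a flush, ignore deletions, which only reduce the load. Call a unit interval of virtual time \emph{congested} for a set of jobs if at least $\sigma$ of them use one node during it, or at least $2\sigma h$ of them hold one arc during it. For a stationary Poisson stream these counts are Poisson, with means at most $(1-\eps)(\sigma+1)$ and $\sigma h+1$. For $\sigma$ large in terms of $\eps$, Chernoff's bound shows that a fixed interval is congested with probability at most $2n^2e^{-c\sigma}$, where $c=c(\eps)>0$.

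If job $m$ is flushed, the \emph{other} jobs congest one of the unit intervals that cover its virtual lifetime, counted from its arrival. Seen from that arrival, the other jobs form a subset of a two-sided Poisson stream that is independent of the sizes and schedule of job $m$. The holding intervals of a job have a connected union. Its mean virtual lifetime is therefore at most $\sigma h|E|\le\sigma n^3$, and
\[
\PP(m\text{ is flushed})\le(\sigma n^3+1)\,2n^2e^{-c\sigma}.
\]
Fix $a\in(1,\alpha)$. By H\"older's inequality,
\[
\E[\Sigma_m\one\{m\text{ is flushed}\}]\le n\,(\E S^a)^{1/a}\,\PP(m\text{ is flushed})^{1-1/a}.
\]
This is at most $\eps$ when $\sigma=\lceil C\log n\rceil$, for a constant $C$ that depends only on $\eps$ and the law of $S$.

When job $m'=m+b|E|+1$ arrives, at least $m$ jobs have finished. The real time of this arrival is its virtual time plus the time spent flushing earlier jobs. Hence
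\[
\E T_{m,v}\le m'\Big(\frac1{1-\eps}+\eps\Big),
\]
and $\theta(N)\ge1-2\eps$. Replacing $\eps$ by $\eps/2$ completes the proof.\qed

\section{Proof of Theorem \ref{thm:level}}\label{app:level}

\noindent\emph{Part a: the lower bound.}
Take a schedule with $\E h_e\le h$ for all $e$. Let $v$ attain $g^-=g^-(r)$, and consider the $g^-$ nodes $u\neq v$ with a directed path of length at most $r$ to $v$. Each satisfies
\[
S_u\le s(v)-s(u),\qquad\E[s(v)-s(u)]\le rh.
\]
Call $u$ \emph{recent} if $s(v)-s(u)\le4rh$. The expected fraction of these nodes that are not recent is at most $1/4$. So, with probability at least $1/2$, at least half are recent.

On that event, the last $\lceil g^-/2\rceil$ of these tasks to start all have size at most $4rh$. By non-anticipation, their sizes are i.i.d.\ when listed in order of starting. Therefore
\[
(1-\bar F(4rh))^{g^-/2}\ge1/2,
\]
which gives $\bar F(4rh)\le2/g^-$. Since $\bar F(x)\ge cx^{-a'}$ for $x\ge1$, we get $h\ge c'(g^-)^{1/a'}/r$.

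\medskip\noindent\emph{Part b: a schedule built from random cones.}
Let $L=L^*(N)$, take $\ell$ as in \eqref{eq:label}, and put $\Lambda=\max_rg(r)/r^a\ge1$. Fix $\beta\in(a,\alpha)$ and put $\delta=(\beta-a)/(a+1)$. Measure time in units of $\Lambda^{1/a}$. The sizes become $X_v=S_v/\Lambda^{1/a}$, and
\[
\PP(X_v\ge x)\le C\Lambda^{-1}x^{-\beta}.
\]
It suffices to find a blind schedule with $\E h_e\le CL$ in these units.

Let $U$ be uniform on $[1/2,1]$ and independent of the sizes. Define
\[
w\prec v\quad\Longleftrightarrow\quad w\ne v\ \text{ and }\ \ell(v)-\ell(w)\ge U\dis(w,v).
\]
By the triangle inequality this is a strict partial order. It contains every arc of $N$.

Let $(u,v)\in E$ and $w\notin\{u,v\}$. If $w\prec v$ and $w\not\prec u$, then
\[
U\dis(w,v)\le\ell(v)-\ell(w)<U\dis(w,v)+L+1.
\]
This confines $U$ to an interval of length $(L+1)/\dis(w,v)$. Therefore
\begin{equation}\label{eq:shell}
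\PP(w\prec v,\ w\not\prec u)\le\frac{2(L+1)}{\dis(w,v)}.
\end{equation}
The same bound holds trivially for $w=u$.

Let $x_0\ge1$ be a large constant, and let $x$ range over $x_0,2x_0,4x_0,\dots$. Say that $w$ has class $x$ if $x\le X_w<2x$. Define, recursively along $\prec$,
\[
s_x(v)=\max\Big(\{x^{-\delta}\ell(v)\}\cup\{s_x(w)+2x:\ w\prec v,\ w\text{ has class }x\}\Big),
\]
and put
\[
s(v)=x_0\,\ell(v)+\sum_xs_x(v).
\]
The sum converges, because $s_x(v)=x^{-\delta}\ell(v)$ for all large $x$.

By transitivity, each $s_x$ is non-decreasing along $\prec$. If $w\prec v$, then also $\ell(v)\ge\ell(w)+1$. It follows that $s(v)\ge s(w)+X_w$ whenever $w\prec v$. The value $s(v)$ depends only on $U$ and the sizes $X_w$ with $w\prec v$, and all those tasks are complete by time $s(v)$. So $s$ is a blind one-job schedule.

\medskip\noindent\emph{Part c: bounding its holding times.}
Fix an arc $(u,v)$ and a class $x$, and put $R=x^{1+\delta}$. If $s_x(v)=x^{-\delta}\ell(v)$, then $s_x(v)-s_x(u)\le Lx^{-\delta}$. Otherwise there is a chain $w_1\prec\dots\prec w_i\prec v$ of nodes of class $x$, with $i\ge1$, such that
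\[
s_x(v)=x^{-\delta}\ell(w_1)+2xi>x^{-\delta}\ell(v).
\]
Then $\ell(v)-\ell(w_1)\le2iR$. Since $U\ge1/2$, the length of the chain satisfies
\[
\lambda:=\dis(w_1,w_2)+\dots+\dis(w_i,v)\le4iR.
\]
If $w_i\prec u$, then $s_x(u)\ge s_x(v)$. In any case, $s_x(v)-s_x(u)\le Lx^{-\delta}+2xi$.

We now sum over sequences of distinct nodes $w_1,\dots,w_i$ other than $v$. We use \eqref{eq:shell} for $w_i$, and the inequality $\one\{\lambda\le4iR\}\le e^{4i-\lambda/R}$. Since $g(r)\le\Lambda r^a$ and $a>1$, summing over dyadic distances gives
\[
\max_{w'}\sum_we^{-\dis(w,w')/R}\le C\Lambda R^a,\qquad
\sum_{w\ne v}\frac{e^{-\dis(w,v)/R}}{\dis(w,v)}\le C\Lambda R^{a-1}.
\]
The classes of distinct nodes are independent of each other and of $U$. Using $R^ax^{-\beta}=x^{-\delta}$, we obtain
\[
\E[s_x(v)-s_x(u)]\le Lx^{-\delta}+\frac{CLx}{R}\sum_{i\ge1}i\,(Cx^{-\delta})^i.
\]
Choose $x_0$ so that $Cx_0^{-\delta}\le1/2$. Since $x/R=x^{-\delta}$, the right side is then at most $C'Lx^{-\delta}$. Sum over $x$, and add $x_0L$ and $\E X_v\le1$. This gives $\E h_e\le C''L$.\qed

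\end{document}
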